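# A Short Proof of the Minimax Rates for Density Estimation under Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazzetto and Upfal (2023a) showed that the minimax risk of estimating a drifting distribution on $k$ points is $\Theta(\sqrt{k/r^*})$, where $r^*$ is a window size determined by the drift. We give a short, self-contained proof in which one variance bound for weighted histograms yields both the upper and the lower bound. The proof uses no information-theoretic inequality and no case distinction. It gives absolute constants, and it does not need the regularity assumption on the drift. The rates for online estimation and for smooth densities follow from the same construction.

## 1. Introduction

When data are collected over time, old samples may come from a distribution that differs from the current one. An estimator must then balance the noise of a short window of samples against the bias of a long one. Mazzetto and Upfal (2023a, Theorem 4.2) proved that for discrete distributions, the empirical distribution over the best window is minimax optimal up to a constant factor.

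Their upper bound is a variance computation, and most of the work is in the lower bound. It combines Assouad's Lemma, the Bretagnolle–Huber inequality, the additivity of the Kullback–Leibler divergence, and an inequality for logarithms. When the window contains all the samples, it appeals instead to the known lower bound for identically distributed data. It also needs consecutive drift bounds to have a bounded ratio.

In this work, we show that the variance computation already contains the lower bound, so that none of these ingredients is needed. We tilt the uniform distribution exponentially, in a direction given by random signs. By Bayes' rule, the posterior mean of each sign is the hyperbolic tangent of the difference of two entries of a weighted histogram. The inequality that proves the upper bound says that this histogram is almost flat. Hence the signs remain uncertain, and every estimator makes a large error.

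### 1.1. Related Work

Learning under drift was first studied for binary classification (Bartlett, 1992; Helmbold and Long, 1994), where matching bounds are known for a bounded drift per step (Barve and Long, 1996; Long, 1999). The drift model and the three rates proven below are due to Mazzetto and Upfal (2023a). We keep their window estimator, and Proposition 4.3 is a weighted form of their analysis of it. We also keep their ideas of drifting only inside the last window and of concatenating blocks for the online problem. Later work adapts to an unknown drift (Mazzetto and Upfal, 2023b; Mazzetto, 2024); the second of these papers quotes the original lower bound.

Perturbing pairs of points by independent signs, and counting the error one sign at a time, is classical (Assouad, 1983; see also Paninski, 2008). The usual next step compares neighboring hypotheses through a divergence (Tsybakov, 2009), as in the recent lower bounds of Chhor et al. (2024) and Kanabar and Gastpar (2025). This is the step that we replace.

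The closest earlier arguments work with the Bayes risk directly, for identically distributed samples. Devroye and Lugosi (1995) and Kontorovich and Pinelis (2019) do so for classification, by analyzing a majority vote through binomial probabilities. Han et al. (2015) and Kamath et al. (2015) use Bayes risks for discrete distributions. The expression of posterior log-odds as a weighted vote is also classical (Nitzan and Paroush, 1982), and exponential families are used in fingerprinting lower bounds for private algorithms (Kamath et al., 2022; Lyu and Talwar, 2024). What we add is to control all the votes at once by the upper bound itself, together with a choice of tilts that fits every drift sequence.

### 1.2. Our Contributions

1. We derive both sides of the minimax bound for discrete densities from one inequality (Sections 4.1 and 4.2).
2. We obtain the constants $1/25$ and $3/2$ for every non-increasing drift sequence (Theorem 4.2).
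3. We deduce the online and the smooth lower bounds from the same proposition as the discrete one (Sections 4.3 and 5).

## 2. Preliminary

We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. We observe independent samples $\mathbf X_n=(X_1,\ldots,X_n)$ with joint law $S=P_1\times\cdots\times P_n$, and we want to estimate $P_n$. An estimator is a function of $\mathbf X_n$ and, possibly, of independent external randomness. For a family $\mathcal S$ of product distributions and a loss $\ell$, the *minimax risk* is
$$
R(\mathcal S,\ell)=\inf_{\hat P}\ \sup_{S\in\mathcal S}\ \mathbb E_{\mathbf X_n\sim S}\ \ell(\hat P,P_n).
$$
A supremum is at least an average, so in a lower bound we may draw $S$ at random from $\mathcal S$.

We treat distributions on a finite set as vectors. The point mass at $x$ is $\delta_x$, and the total variation distance is $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. We will use that $\tanh$ is odd and $1$-Lipschitz, and that it is increasing and concave on $[0,\infty)$.

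## 3. Distribution Drift

**Definition 3.1.** A *drift sequence* $\boldsymbol\Delta_n$ is a sequence $\Delta_1\ge\cdots\ge\Delta_n=0$. A product distribution $P_1\times\cdots\times P_n$ *obeys* $\boldsymbol\Delta_n$ in a metric $d$ if $d(P_i,P_n)\le\Delta_i$ for all $i\in[n]$.

**Comment.** The *regular* sequences of Mazzetto and Upfal must also have positive entries before time $n$ and bounded ratios $\Delta_{i-1}/\Delta_i$. We need neither condition. They also consider the more restrictive model $d(P_i,P_{i+1})\le\Delta_i-\Delta_{i+1}$. Our upper bounds use only Definition 3.1, while our hard instances satisfy
$$
d(P_i,P_t)\le|\Delta_i-\Delta_t|\qquad\text{for all } i,t\in[n]. \tag{1}
$$
Our theorems therefore hold in both models.

## 4. Discrete Density Estimation

Throughout this section $k\ge2$, since there is nothing to estimate when $k=1$.

**Definition 4.1.** The family $\mathcal S_n(\boldsymbol\Delta_n,k)$ consists of the product distributions on $[k]^n$ that obey $\boldsymbol\Delta_n$ in total variation distance.

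**Theorem 4.2.** *Let $\boldsymbol\Delta_n$ be any drift sequence, and let*
$$
r^*=\max\Big\{r\in[n]:\Delta_{n-r+1}\le\sqrt{k/r}\Big\},\qquad \rho=\sqrt{k/r^*}.
$$
*Then*
$$
\frac1{25}\min\{1,\rho\}\ \le\ R\big(\mathcal S_n(\boldsymbol\Delta_n,k),\mathrm{TV}\big)\ \le\ \frac32\min\{1,\rho\}.
$$

The value $r^*$ exists because $r=1$ always qualifies. For a regular sequence with $r^*>k$, we recover Theorem 4.2 of Mazzetto and Upfal (2023a).

*Bounded drift at each step.* For example, let $\Delta_i=(n-i)\Delta$ with $0<\Delta<1/k$. If $n\ge(k/\Delta^2)^{1/3}$, then $r^*=\Theta((k/\Delta^2)^{1/3})$, and the minimax risk is $\Theta((k\Delta)^{1/3})$.

### 4.1. Upper Bound

The following inequality splits the error of a weighted histogram into a statistical term and a drift term.

**Proposition 4.3.** *Let $P_1,\ldots,P_n,Q$ be distributions on a set of $k$ points, let $X_i\sim P_i$ be independent, and let $b_1,\ldots,b_n\ge0$. Then*
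$$
\mathbb E\,\Big\|\sum_i b_i(\delta_{X_i}-Q)\Big\|_1\le\sqrt{k\sum_i b_i^2}+\sum_i b_i\|P_i-Q\|_1 .
$$

*Proof.* Let $W=\sum_i b_i(\delta_{X_i}-P_i)$. The summands are independent and centered, and $\mathbb E\|\delta_{X_i}-P_i\|_2^2=1-\|P_i\|_2^2\le1$. By the Cauchy–Schwarz inequality,
$$
(\mathbb E\|W\|_1)^2\le k\,\mathbb E\|W\|_2^2\le k\sum_i b_i^2 .
$$
The vector in the statement is $W+\sum_i b_i(P_i-Q)$, so the triangle inequality concludes the proof. ∎

Let $\hat P^r$ be the empirical distribution of the last $r$ samples. Take $Q=P_n$, with $b_i=1/r$ for $i>n-r$ and $b_i=0$ otherwise. We obtain
$$
\mathbb E\,\mathrm{TV}(\hat P^r,P_n)\le\tfrac12\sqrt{k/r}+\Delta_{n-r+1}. \tag{2}
$$
For $r=r^*$, the right-hand side is at most $3\rho/2$. Since also $\mathrm{TV}\le1$, the upper bound of Theorem 4.2 follows.

### 4.2. Lower Bound

Consider $2m$ points labeled $\pm1,\ldots,\pm m$, and let $U$ be the uniform distribution on them. Given *tilts* $b_1,\ldots,b_n\ge0$ and signs $\sigma\in\{-1,1\}^m$, define
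$$
P_{\sigma,i}(\pm j)=\frac{e^{\pm b_i\sigma_j}}{2m\cosh b_i}=\frac{1\pm\sigma_j\tanh b_i}{2m},\qquad j\in[m]. \tag{3}
$$
Draw $\sigma$ uniformly at random, and then draw $X_i\sim P_{\sigma,i}$ independently.

**Proposition 4.4.** *Assume that $B=\sum_i b_i^2\le m/12$. Then:*

*(a) every estimator $T$ with values in $\mathbb R^m$ satisfies $\mathbb E\|T-\sigma\|_1\ge m/2$;*

*(b) for each $i\in[n]$, every estimator $\hat P$ satisfies $\mathbb E\,\mathrm{TV}(\hat P,P_{\sigma,i})\ge\frac14\tanh b_i$.*

*Proof.* (a) Let $D=\sum_i b_i(\delta_{X_i}-U)$, and let
$$
Z_j=D(j)-D(-j)=\sum_i b_i\big(\mathbf 1_{\{X_i=j\}}-\mathbf 1_{\{X_i=-j\}}\big).
$$
By (3), the likelihood of $\sigma$ is proportional to $\prod_j e^{\sigma_jZ_j}$. Given the samples, $\sigma_j$ therefore equals $\pm1$ with probability $(1\pm\tanh Z_j)/2$. Both probabilities are at least $(1-|Z_j|)/2$, and $|T_j-1|+|T_j+1|\ge2$. Thus
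$$
\mathbb E\big[\,|T_j-\sigma_j|\ \big|\ \mathbf X_n\big]\ge1-|Z_j| .
$$
Summing over $j$ gives $\mathbb E\|T-\sigma\|_1\ge m-\mathbb E\|D\|_1$. Since $\|P_{\sigma,i}-U\|_1=\tanh b_i\le b_i$, Proposition 4.3, applied for each fixed $\sigma$, gives
$$
\mathbb E\|D\|_1\le\sqrt{2mB}+B\le\Big(\frac1{\sqrt6}+\frac1{12}\Big)m\le\frac m2 .
$$

(b) Let $a=\tanh b_i$, which we may assume to be positive, and let $T_j=(m/a)\big(\hat P(j)-\hat P(-j)\big)$. We have $P_{\sigma,i}(j)-P_{\sigma,i}(-j)=a\sigma_j/m$. The triangle inequality on each pair gives $\mathrm{TV}(\hat P,P_{\sigma,i})\ge\frac a{2m}\|T-\sigma\|_1$, and we apply (a). ∎

*Proof of the lower bound of Theorem 4.2.* Let $m=\lfloor k/2\rfloor\ge k/3$. We use (3) on $2m$ of the $k$ points, with the tilts
$$
b_i=(\rho/6-\Delta_i)_+ . \tag{4}
$$
The drift condition (1) holds for every $\sigma$, because
$$
\mathrm{TV}(P_{\sigma,i},P_{\sigma,t})=\tfrac12|\tanh b_i-\tanh b_t|\le|\Delta_i-\Delta_t| .
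$$
By the maximality of $r^*$, every $i\le n-r^*$ has $\Delta_i>\sqrt{k/(r^*+1)}>\rho/6$, and so $b_i=0$. Hence $B\le r^*\rho^2/36=k/36\le m/12$. Since $b_n=\rho/6$, Proposition 4.4(b) shows that the minimax risk is at least
$$
\frac14\tanh\frac\rho6\ \ge\ \frac{\tanh(1/6)}4\min\{1,\rho\}\ \ge\ \frac1{25}\min\{1,\rho\}. \qquad ∎
$$

This completes the proof of Theorem 4.2. The rest of the paper applies Proposition 4.4 to the two other theorems of Mazzetto and Upfal.

### 4.3. Minimax Rate for the Average Risk

In the online problem, an estimate $\hat P_t$ is computed from $X_1,\ldots,X_t$ at every time $t$. Let $\mathcal S_n(\Delta,k)$ be the family of product distributions on $[k]^n$ with $\mathrm{TV}(P_t,P_{t+1})\le\Delta$ for all $t<n$, and define
$$
\Pi_n(\Delta,k)=\inf_{\hat P_1,\ldots,\hat P_n}\ \sup_{S\in\mathcal S_n(\Delta,k)}\ \frac1n\sum_{t=1}^n\mathbb E\,\mathrm{TV}(\hat P_t,P_t).
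$$

**Theorem 4.5** (Mazzetto and Upfal, 2023a, Theorem 4.9). *If $0<\Delta<1/k$, then $\lim_{n\to\infty}\Pi_n(\Delta,k)=\Theta((k\Delta)^{1/3})$.*

Proposition 4.4(b) holds at every time, and not only at the last one. It is therefore enough to let the tilts rise and fall periodically, with fresh signs in each period. Appendix A gives the proof.

## 5. Smooth Density Estimation

Let the sample space be an interval $I\subseteq\mathbb R$ of positive length, and let $\|\cdot\|$ denote the norm of $L_2(I)$.

**Definition 5.1.** Let $\beta\ge1$ be an integer and let $L>0$. A density $P\in L_2(I)$ is *$(\beta,L)$-smooth* if $P^{(\beta-1)}$ is absolutely continuous and $\|P^{(\beta)}\|\le L$. The family $\mathcal S_n(\boldsymbol\Delta_n,\beta,L)$ consists of the products of such densities that obey $\boldsymbol\Delta_n$ in the $L_2$ distance.

**Comment.** Mazzetto and Upfal write only $\|P^{(\beta)}\|<\infty$, but their statement has to be read with a uniform bound $L$. Indeed, two distinct smooth bumps with overlapping supports give a problem with no drift and positive risk. Compressing both bumps by a factor $s$ multiplies this risk by $s$, so without a uniform bound the minimax risk is infinite.

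**Theorem 5.2** (cf. Mazzetto and Upfal, 2023a, Theorem 5.3). *Let $\boldsymbol\Delta_n$ be any drift sequence, and let*
$$
r^*=\max\Big\{r\in[n]:\Delta_{n-r+1}\le r^{-\beta/(2\beta+1)}\Big\}.
$$
*Then, with constants that depend only on $\beta$, $L$ and $I$,*
$$
R\big(\mathcal S_n(\boldsymbol\Delta_n,\beta,L),L_2^2\big)=\Theta\Big((r^*)^{-2\beta/(2\beta+1)}\Big).
$$

The upper bound uses a standard projection estimator on the last $r^*$ samples. For the lower bound, we replace each discrete sample from (3) by a random point of $I$, in such a way that the resulting densities are smooth. A density estimator then becomes an estimator of the signs, and Proposition 4.4(a) applies. Appendix B gives the proof.

## 6. Conclusion and Open Questions

One bound on weighted histograms shows both that the window estimator is accurate and that no estimator improves on it by more than a constant factor. The argument needs only the monotonicity of the drift sequence.

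We did not optimize the constants. The weights (4) decrease with the drift, whereas the window estimator weighs all of its samples equally. It would be interesting to know whether a histogram with weights of the form $(\varepsilon-\Delta_i)_+$ attains the exact asymptotic minimax constant.

## A. Average Risk of Online Estimation (Theorem 4.5)

Restarting the estimators shows that $n\Pi_n(\Delta,k)$ is subadditive in $n$, so the limit exists. Let $\gamma=(k\Delta)^{1/3}<1$ and $\nu=\lfloor(k/\Delta^2)^{1/3}\rfloor\ge1$. Then $\gamma/2\le\nu\Delta\le\gamma$ and $k/\nu\le2\gamma^2$.

### A.1. Upper Bound

At each time $t\ge\nu$, output the empirical distribution of the last $\nu$ samples. By (2), its expected error is at most $\frac12\sqrt{k/\nu}+\nu\Delta\le2\gamma$. The first $\nu-1$ steps do not affect the limit. ∎

### A.2. Lower Bound

Divide time into blocks of length $2\nu$. In each block, use (3) with $m=\lfloor k/2\rfloor$, an independent uniform sign vector, and the tilts
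$$
b_i=\frac\Delta9\min\{i,\,2\nu-i\},\qquad i\in[2\nu].
$$
Consecutive tilts differ by $\Delta/9$, and every block ends at $U$. Hence the sequence belongs to $\mathcal S_n(\Delta,k)$ for every choice of the signs. Within a block,
$$
B\le2\nu(\nu\Delta/9)^2\le2k/81\le m/12 .
$$
The samples of the other blocks are independent of the signs and samples of this block, so they count as external randomness. By Proposition 4.4(b), the expected error at position $i$ of a complete block is at least $\frac14\tanh b_i$. This is at least $b_i/5$, because $b_i\le1/9$.

The average tilt in a block is $\nu\Delta/18\ge\gamma/36$. At most one block is incomplete, so the limit is at least $\gamma/180$. ∎

## B. Smooth Density Estimation (Theorem 5.2)

Write $r=r^*$, $\rho=r^{-\beta/(2\beta+1)}\le1$ and $m=\lceil r^{1/(2\beta+1)}\rceil$. Then
$$
m/2\le r\rho^2\le m,\qquad 1\le\rho\,m^\beta\le2^\beta. \tag{5}
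$$

### B.1. Upper Bound

Partition $I$ into cells of length $h$, where $h=|I|/m$ if $I$ is bounded and $h=1/m$ otherwise. Let $H$ be the orthogonal projection onto the functions of $L_2(I)$ that are polynomials of degree less than $\beta$ on each cell. Rescale a fixed orthonormal basis of such polynomials from $[0,1]$ to each cell. This gives an orthonormal basis $(e_\ell)$ of the range of $H$ with $\sum_\ell e_\ell(x)^2\le C_\beta/h$ for all $x$. Define
$$
\hat P=\frac1r\sum_{i>n-r}\sum_\ell e_\ell(X_i)\,e_\ell,\qquad \bar P=\frac1r\sum_{i>n-r}P_i .
$$
Since $\mathbb E\hat P=H\bar P$, orthogonality gives
$$
\mathbb E\|\hat P-P_n\|^2=\mathbb E\|\hat P-H\bar P\|^2+\|H(\bar P-P_n)\|^2+\|HP_n-P_n\|^2 .
$$

By independence, the first term is at most $r^{-2}\sum_{i>n-r}\mathbb E\sum_\ell e_\ell(X_i)^2\le C_\beta/(rh)$. The second term is at most $\Delta_{n-r+1}^2\le\rho^2$.

For the third term, note that an absolutely continuous function $g$ that vanishes at a point of a cell satisfies $\|g\|\le h\|g'\|$ on that cell, by the Cauchy–Schwarz inequality. Apply this $\beta$ times to the difference between $P_n$ and its Taylor polynomial of degree $\beta-1$ at the midpoint of the cell. Summing the squares over the cells gives $\|HP_n-P_n\|^2\le L^2h^{2\beta}$.

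By (5), all three terms are $O(\rho^2)$. ∎

### B.2. Lower Bound

Fix a $C^\infty$ density $f$ on $I$ with $\|f^{(\beta)}\|\le L/2$. We can take the uniform density if $I$ is bounded, and a sufficiently stretched, compactly supported bump otherwise. Fix a bounded interval $J\subseteq I$ of positive length and $\lambda>0$ such that $f\ge\lambda$ on $J$.

We perturb $f$ by disjoint bumps, as is standard (Tsybakov, 2009). Let $\phi\ne0$ be a $C^\infty$ function with compact support in $(0,1)$ and $\int\phi=0$. Split $J$ into $m$ equal cells $J_1,\ldots,J_m$. Let $\phi_j$ be $\phi$ composed with the increasing affine map from $J_j$ onto the unit interval, and let $g_\sigma=\sum_j\sigma_j\phi_j$. A change of variables gives
$$
\|\phi_j\|^2=A^2/m,\qquad \|g_\sigma\|=A,\qquad \|g_\sigma^{(\beta)}\|=A'm^\beta,
$$
where $A,A'>0$ depend only on $\phi$, $|J|$ and $\beta$. After multiplying $\phi$ by a small constant, we may assume that $|\phi|\le\lambda$, $A\le1$ and $A'\le2^{-\beta}L$.

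Draw $\sigma$ and $\mathbf X_n$ as in Section 4.2, with the tilts (4) and the present values of $m$ and $\rho$. Every $i\le n-r$ has $\Delta_i>(r+1)^{-\beta/(2\beta+1)}>\rho/6$. Hence $B\le r\rho^2/36\le m/12$, and Proposition 4.4 applies.

Independently for each $i$, draw a point $Y_i\in I$ from the density $q_{X_i}$, where
$$
q_{\pm j}=(f-\lambda\mathbf 1_J)+m(\lambda\mathbf 1_{J_j}\pm\phi_j).
$$
These functions are non-negative, have integral $1$, and do not depend on $\sigma$. Given $\sigma$, the points $Y_i$ are independent, and by (3) their densities are
$$
Q_{\sigma,i}=\sum_x P_{\sigma,i}(x)\,q_x=f+(\tanh b_i)\,g_\sigma .
$$
By (5), we have $\|Q_{\sigma,i}^{(\beta)}\|\le L/2+(\rho/6)A'm^\beta\le L$. Moreover,
$$
\|Q_{\sigma,i}-Q_{\sigma,t}\|=A\,|\tanh b_i-\tanh b_t|\le|\Delta_i-\Delta_t| .
$$
Thus $Q_{\sigma,1}\times\cdots\times Q_{\sigma,n}$ satisfies (1) and belongs to $\mathcal S_n(\boldsymbol\Delta_n,\beta,L)$.

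Let $\hat P\in L_2(I)$ be any estimator based on $Y_1,\ldots,Y_n$. Let $a=\tanh(\rho/6)\ge\rho/7$, and set $T_j=\langle\hat P-f,\phi_j\rangle/(a\|\phi_j\|^2)$. The functions $\phi_j$ are orthogonal, so the Bessel and Cauchy–Schwarz inequalities give
$$
\|\hat P-Q_{\sigma,n}\|^2\ge\frac{a^2A^2}m\|T-\sigma\|_2^2\ge\frac{a^2A^2}{m^2}\|T-\sigma\|_1^2 .
$$
The vector $T$ is a function of $\mathbf X_n$ and of external randomness. By Proposition 4.4(a) and Jensen's inequality,
$$
\mathbb E\|\hat P-Q_{\sigma,n}\|^2\ge\frac{a^2A^2}4\ge\frac{A^2}{196}\,\rho^2 . \qquad ∎
$$
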